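# Multiplicative cascades and the additivity of increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascade models of turbulence assert that a small-scale increment of a homogeneous field has the law of a large-scale increment times independent positive multipliers. Frisch and Sornette observed that this can conflict with the additivity of increments when the one-point law is Gaussian. We determine exactly when it does, for fields on the line.

A scale-invariant cascade is obeyed exactly, at all separations below the integral scale, by some nontrivial homogeneous field with Gaussian one-point law if and only if its multipliers never exceed 1 and its first-order exponent satisfies $0<\zeta(1)<1$. The field can be taken mixing, and the multiplicative law then holds jointly for all increments in a window. Its increments are symmetric, and their law at the integral scale is not prescribed. The same criterion holds, with an ergodic field, for discrete cascades with an integer scale ratio and any positive multiplier.

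These results concern laws. In contrast, a continuous, locally isotropic field whose nested increments are exactly Markov in scale has no anomalous scaling.

## 1. Introduction

Let $u(x)$ be a homogeneous random field on the line, for instance one component of a turbulent velocity, and form the increment

$$\delta_r u=u(r)-u(0). \tag{1}$$

Take the integral scale as the unit of length. Since Kolmogorov's work of 1962, intermittency has commonly been described by a multiplicative law [2, 4, 5, 6],

$$\delta_r u\overset{d}{=}W_r\,\delta_1u,\qquad 0<r\le 1 . \tag{2}$$

Here $W_r$ is independent of $\delta_1u$ and is a product of independent positive multipliers, one for each step of the cascade. The law (2) makes the structure functions pure powers of $r$. By the extreme deviations theory of Frisch and Sornette [1], it also produces stretched exponential tails for a wide class of multipliers.

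The law (2) is postulated one scale at a time. The increments of a single field, however, are tied together, because those over adjacent intervals add up. Frisch and Sornette close their paper with this difficulty (see also [3]). The measured one-point law is nearly Gaussian, and an increment cannot have a much heavier tail than the field itself. They concluded that multiplicative models conflict with additivity and may survive only in an intermediate range.

We ask which cascades are obeyed by an actual homogeneous field with Gaussian one-point law. Additivity gives two elementary necessary conditions. Our main result is that they are sufficient, with no approximation at any scale.

The result is stated in Section 2 and compared with earlier constructions in Section 3. Section 4 treats multiplication within a single realization. Section 5 gives applications. The construction and its proof are in the Appendix.

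## 2. Multiplicative laws for homogeneous fields

A *homogeneous field* is a real stationary process on $\mathbb R$ that is continuous in probability. It is *nontrivial* if $\delta_1u$ is not almost surely zero.

A *cascade* is a family of positive random variables $W_r$, $0<r\le1$, such that $W_{rs}\overset{d}{=}W_rW'_s$ with independent factors, and $W_r\to1$ in probability as $r\to1$. Thus $\ln W_r$ is infinitely divisible, and

$$\mathbb E\,W_r^p=r^{\zeta(p)} \tag{3}$$

whenever the moment is finite. The two conditions are:

- **(i)** $W_r\le1$ almost surely;
- **(ii)** $0<\zeta(1)<1$.

By the Lévy–Khintchine formula, (i) means that

$$\zeta(p)=Hp+\int_0^\infty(1-e^{-ps})\,\Pi(ds),\qquad H\ge0,\quad \int\min(1,s)\,\Pi(ds)<\infty . \tag{4}$$

**Theorem 1.** *For any cascade, the following are equivalent.*

*(a) Some nontrivial homogeneous field with finite moments of all orders obeys (2).*

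*(b) Conditions (i) and (ii) hold.*

*(c) There is a nontrivial, mixing, homogeneous field $u$, invariant in law under $u\to-u$ and under $x\to-x$, such that $u(0)$ is standard Gaussian and, for every $0<r\le1$,*

$$\big(u(rx)-u(0)\big)_{0\le x\le1}\overset{d}{=}W_r\,\big(u(x)-u(0)\big)_{0\le x\le1}, \tag{5}$$

*with $W_r$ independent of $u$.*

Equation (5) is an identity of all finite-dimensional laws.

The products in [1] have finitely many factors, whose logarithms need not be infinitely divisible. They obey the same criterion.

**Theorem 2.** *Let $b\ge2$ be an integer and let $m,m_1,m_2,\dots$ be independent, identically distributed and positive. There is a nontrivial homogeneous field with standard Gaussian one-point law and*

$$\delta_{b^{-n}}u\overset{d}{=}m_1\cdots m_n\,\delta_1u\qquad\text{for all } n\ge1 \tag{6}$$

*if and only if $m\le1$ almost surely and $1/b<\mathbb Em<1$. The field can then be taken ergodic, and such that (5) holds for $r=b^{-n}$ with $W_r=m_1\cdots m_n$.*

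We prove necessity now. It uses only the finiteness of the moments of $u(0)$. Taking $b=2$ and $m=W_{1/2}$ therefore also gives (a) $\Rightarrow$ (b) in Theorem 1.

For $p\ge1$ and every $n$, equation (6) gives

$$(\mathbb Em^p)^n\,\mathbb E|\delta_1u|^p\le2^p\,\mathbb E|u(0)|^p .$$

Hence $\mathbb Em^p\le1$ for all $p$, so $m\le1$. Continuity in probability excludes $m\equiv1$, so $\mathbb Em<1$.

Put $\xi_j=u((j+1)/b)-u(j/b)$. Since $\delta_1u=\xi_0+\dots+\xi_{b-1}$, the triangle inequality gives $b\,\mathbb Em\ge1$. Suppose that equality holds. Then $\xi_0,\dots,\xi_{b-1}$ never have opposite signs, so they all vanish when $\delta_1u$ does. Since $m>0$, we also have $\mathbb P(\xi_j=0)=\mathbb P(\delta_1u=0)$. Thus they vanish together, and $\operatorname{sgn}\xi_0=\operatorname{sgn}\xi_1$ almost surely. By homogeneity,

$$\mathbb E\big|\arctan u(1/b)-\arctan u(0)\big|=\mathbb E\big[\operatorname{sgn}\xi_1\arctan u(1/b)\big]-\mathbb E\big[\operatorname{sgn}\xi_0\arctan u(0)\big]=0 .$$

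This makes $u$ trivial. Hence $\mathbb Em>1/b$, and necessity is proved.

The implication (c) $\Rightarrow$ (a) is immediate. Existence is proved in the Appendix, and we describe the idea here.

The field is Gaussian conditionally on a random amplitude attached to every interval. Its conditional covariance must meet three demands.

1. The variance of $u(x)$ must be exactly 1.
2. A small window must feel much larger scales only through one common factor.
3. Small increments must add up to large ones. Independent increments do not suffice for this when $\zeta(2)>1$.

We write the value at each end of an interval as the terminal value of a Brownian motion, and join adjacent intervals by identifying these Brownian motions. This meets the first two demands. It leaves some correlations between non-adjacent intervals free, and we use them to make many small rotations add up linearly. The condition $\zeta(1)<1$ supplies enough of these rotations.

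Two limitations should be noted. The increments of our fields are symmetric, as transverse velocity increments are, so the four-fifths law is not modelled. Also, the law of $\delta_1u$ comes out of the construction and is not prescribed. It is a mixture of centred Gaussians with variance at most 4.

## 3. Relation with earlier cascade constructions

The necessary conditions are close to familiar constraints on scaling exponents [2, Section 8.4], and the argument for (i) is essentially that of [1, 3]. The new result is their sufficiency.

The identity (5) is the exact form of multifractality of Mandelbrot, Fisher and Calvet [8]. Barral and Mandelbrot [9] built stationary cascade measures from Poisson pulses. Bacry and Muzy [10] obtained exactly scale-invariant measures for general infinitely divisible laws. The amplitude (A.1) below is taken from these works.

Running a fractional Brownian motion on the clock of such a measure gives (5), provided that $\zeta$ crosses the value 1 at an order larger than 1. The resulting process has stationary increments but is not stationary. Its increments are Gaussian variables times a power of an unbounded random mass, so no field with Gaussian one-point law can share them. Grahovac [11] allows arbitrary infinitely divisible multipliers, but his processes need not have stationary increments.

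Other models include wavelet cascades [12], fields built from multiplicative chaos [13], ensembles of Gaussian fields [14] and multifractal Volterra processes [15]. Some of these capture skewness, which ours do not. To our knowledge, none combines the exact law (5) with a Gaussian one-point law for a random multiplier. Nor do we know an earlier construction of (5) with stationary increments for all the cascades (4) with $\sup\zeta\le1$, even without a condition on the one-point law.

The freedom that we use between non-adjacent intervals is the one familiar from the positive extension of band matrices [16].

## 4. Multiplication within one realization

One may ask for more than an identity of laws, namely that each increment be obtained from the next larger one, in the same realization, by an independent multiplier. More generally, Friedrich and Peinke [17] model the nested increments $Z_r=u(r)-u(0)$ as a Markov process in $r$. Nesting is known to affect empirical tests of this model [18]. The following elementary result shows that the exact version is rigid.

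Call $u$ *locally isotropic* if it has stationary increments and $x\mapsto-u(-x)$ has the same joint laws of increments as $u$. The longitudinal and transverse components of a homogeneous isotropic velocity field both have this property.

**Theorem 3.** *Let $u$ be locally isotropic, and put $S_p(r)=\mathbb E|Z_r|^p$.*

*(a) If $Z_a,Z_{2a},\dots,Z_{Na}$ is a Markov chain, then the increments $\xi_j=Z_{ja}-Z_{(j-1)a}$, $1\le j\le N$, are exchangeable.*

*(b) If $(Z_r)_{0<r\le1}$ is Markov and $u$ has continuous paths, then $(Z_r)\overset{d}{=}(\alpha r+\sigma\mathcal B(r))$, where $\mathcal B$ is a Brownian bridge independent of the random pair $(\alpha,\sigma)$. For $p\ge1$ with $S_p(1/2)<\infty$, it follows that $S_p(r)\sim C_pr^{p/2}$ as $r\to0$, unless $\sigma\equiv0$, in which case $S_p(r)=C_pr^p$.*

*(c) If second moments are finite and $Z_r,Z_{2r},Z_{4r}$ is a Markov chain, then*

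$$2S_2(r)-2S_2(3r)+S_2(4r)=0 . \tag{7}$$

*A nonzero power law for $S_2$ on $[r,4r]$ must then have exponent 1 or 2.*

To prove (a), fix $i<N$ and put $O=(\xi_i,\xi_{i+1})$ and $S=\xi_i+\xi_{i+1}$. Let $P$ and $F$ be the vectors of earlier and later increments.

The Markov property at $Z_{(i+1)a}$ makes $O$ independent of $F$ given $(P,S)$. By isotropy, $(\xi_{i+1},\dots,\xi_1)$ has the law of $(\xi_1,\dots,\xi_{i+1})$. The Markov property at $Z_{2a}$ therefore makes $O$ independent of $P$ given $S$. Hence $O$ is independent of $(P,F)$ given $S$. By isotropy again, the law of $O$ given $S$ is symmetric in its two coordinates. So every adjacent transposition preserves the joint law.

For (b), apply (a) with $a=1/N$ for every $N$. Kallenberg's theorem [19] states that a continuous process on $[0,1]$ that starts at 0 and has exchangeable increments is of the form $\alpha r+\sigma\mathcal B(r)$. If $S_p(1/2)$ is finite, then $\alpha$ and $\sigma$ are in $L^p$, and the asymptotics follow by dominated convergence.

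For (c), isotropy and the Markov property give $\mathbb E[Z_r\mid Z_{2r},Z_{4r}]=Z_{2r}/2$. Multiply by $Z_{4r}$, take expectations, and use $2\,\mathbb EZ_sZ_t=S_2(s)+S_2(t)-S_2(t-s)$. This gives (7). The function $2-2\cdot3^\zeta+4^\zeta$ vanishes at $\zeta=1$ and $\zeta=2$, and has no other real zero by Descartes' rule of signs. QED.

Part (c) uses only three scales, so it also applies when the Markov property is claimed only for steps above some small length. The observed exponent $\zeta(2)\approx0.7$ allows that property to hold only approximately.

## 5. Applications

### 5.1. Models of intermittency

By Theorem 1, the exponents of the cascades compatible with a Gaussian one-point law are exactly the functions (4) with $0<\zeta(1)<1$.

The log-Poisson model [7] has

$$\zeta(p)=p/9+2\big(1-(2/3)^{p/3}\big),\qquad \zeta(1)\approx0.364 .$$

It is therefore obeyed exactly by a mixing homogeneous field with Gaussian one-point law. This field has a Hölder continuous version, by Kolmogorov's criterion. Cascades with saturating exponents ($H=0$, $\Pi$ finite) are also realized whenever (ii) holds.

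The lognormal model [4] violates (i). So do the exponential and Gaussian multipliers used as examples in [1].

### 5.2. Stretched exponentials as an intermediate range

Let $\tilde m>0$ be a multiplier of the kind considered in [1], for example with density proportional to $\exp(-\tilde m^\gamma)$. Put $m=\min(\tilde m,\Lambda)/\Lambda$. Theorem 2 applies for every integer $b>1/\mathbb Em$. The product $\Lambda^nm_1\cdots m_n$ equals the untruncated product outside an event of probability at most $n\,\mathbb P(\tilde m>\Lambda)$. Its stretched exponential tail is thus retained down to probabilities of that order.

Untruncated multipliers can be realized up to a controlled error.

**Proposition.** *Let a cascade satisfy $\zeta(p_0)=1$ and $\zeta(p)>1$, where $p>p_0>1$. There are a nonzero random variable $D$ and a constant $C$ with the following property. For each $s>0$, some homogeneous field with one-point law $N(0,s^2)$ has $\delta_ru$ within total variation distance $Cs^{-p}r^{\zeta(p)}$ of the independent product $W_rD$, for all $r\le1$.*

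Under these hypotheses, Bacry and Muzy [10] construct a stationary random measure $\mu$ such that

$$\mu(0,r]\overset{d}{=}W_r^{p_0}\,\mu(0,1],\qquad 0<\mathbb E\,\mu(0,1]^{p/p_0}<\infty .$$

Let $F$ be the field built in the Appendix for the deterministic cascade $r^{1/p_0}$, independent of $\mu$. It is a Gaussian process. Put $u(x)=sF(s^{-p_0}\mu(0,x])$, where $\mu(0,x]$ means $-\mu(x,0]$ for $x<0$. This field is homogeneous and has the required one-point law.

Given $\mu$, on the event $\mu(0,r]\le s^{p_0}$, the increment $\delta_ru$ is centred Gaussian with standard deviation $c\,\mu(0,r]^{1/p_0}$, where $c^2=\mathbb E(\delta_1F)^2$. Take $D=c\,\mu(0,1]^{1/p_0}G$, with $G$ an independent standard Gaussian. Markov's inequality bounds the probability of the complementary event by $Cs^{-p}r^{\zeta(p)}$. QED.

### 5.3. Incompressible flow

Isotropy and incompressibility add no further condition if ergodicity is not required. Let $u_1,u_2$ be two copies of the field of Theorem 1 that are conditionally independent given the same amplitudes. Independently, take a uniformly random orthonormal frame $(e_1,e_2,e_3)$ and a standard Gaussian $G$. Put

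$$\mathbf u(\mathbf x)=u_1(e_3\cdot\mathbf x)\,e_1+u_2(e_3\cdot\mathbf x)\,e_2+G\,e_3 .$$

This field on $\mathbb R^3$ is homogeneous, isotropic and divergence-free in the sense of distributions. Its one-point law is standard Gaussian. By (A.7) below, its increments obey the analogue of (5) in a ball of unit diameter. It is not ergodic, and we do not know whether an ergodic example always exists in three dimensions.

## Appendix. Proof of the existence statements

We treat the *continuous case* (Theorem 1) and the *discrete case* (Theorem 2) together.

In the continuous case, $H$ and $\Pi$ are given by (4), and $\zeta_1=\zeta(1)$. A constant multiplier $m$ is covered by Theorem 1, so in the discrete case we assume that $m$ is not constant. There we put $H=0$ and $W_{b^{-n}}=m_1\cdots m_n$, and define $\zeta_1$ by $\mathbb Em=b^{-\zeta_1}$. In both cases $0<\zeta_1<1$.

### A.1. The amplitudes

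*Continuous case.* Take a Poisson process of intervals $[x,x+\ell]$, called patches, with marks $s>0$. Its intensity is $dx\,\nu(d\ell)\,\Pi(ds)$, where $\nu$ is $\ell^{-2}d\ell$ on $(0,1)$ plus a unit atom at 1. Every interval $I$ with $0<|I|\le1$ is called *admissible*. Put

$$A(I)=|I|^H\exp\Big(-\sum_{\text{patches}\,\supset I}s\Big). \tag{A.1}$$

Let $\omega_I$ be the collection of marked traces on $I$ of the patches that do not cover $I$, rescaled to the unit interval.

*Discrete case.* Take independent step functions, called layers, indexed by $k\ge0$. Each has independent values with the law of $m$ on its steps. Layer 0 has its breakpoints at the integers. Layer $k\ge1$ has them at the points $jb^{-k}$ with $j$ not divisible by $b$. Thus each $b$-adic point is a breakpoint of exactly one layer.

The *admissible* intervals are the $b$-adic intervals of length $b^{-n}$, $n\ge0$. For such an interval $I$, let $A(I)$ be the product of the layers $0,\dots,n$ on $I$. Let $\omega_I$ be the rescaled restriction to $I$ of the finer layers. Finally, translate the whole picture by a uniform variable on $[0,1)$. Until Section A.4 we condition on this translation.

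We call the patches, or the translated layers, the *environment*. It is stationary. It is mixing in the continuous case. In the discrete case it is ergodic, being the suspension of a mixing shift.

**Lemma 1.** *Let all the intervals below be admissible.*

*(a) The law of $\omega_I$ does not depend on $I$, and $\omega_I$ is independent of $A(I)$. If $I\subset I_0$, the ratio $A(I)/A(I_0)$ has the law of $W_{|I|/|I_0|}$ and is at most $(|I|/|I_0|)^H$. This ratio and $\omega_I$ are independent, and both are functions of $\omega_{I_0}$.*

*(b) Cut $I_0$ into equal parts $I_1,\dots,I_N$ and put $X_j=A(I_j)/A(I_0)$. With $C_1=4/(1-\zeta_1)$,*

$$\mathbb E\sum_jX_j=N^{1-\zeta_1},\qquad \mathbb E\Big(\sum_jX_j\Big)^2\le C_1N^{2-2\zeta_1}.$$

*(c) For these parts, let $g_j$ be a bounded function of $\omega_{I_j}$ and of its own independent auxiliary randomness. Then $\operatorname{Var}\sum_jg_j\le2\sum_j\operatorname{Var}g_j$.*

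Part (a) is immediate in the discrete case. In the continuous case, the patches covering an interval of length $r$ have $dx\,d\nu$-measure

$$\int(\ell-r)_+\,\nu(d\ell)=\ln(1/r).$$

So $A(I)\overset{d}{=}W_{|I|}$, and the law of the ratio follows in the same way. For $I=[0,r]$, the patches $[x,y]\subset I$ have intensity $dx\,dy/(y-x)^2$. Since $\nu(y,1]=1/y$, the traces $[0,y]$ have intensity $dy/y$, and symmetrically at the other end. These intensities are invariant under dilation. The independence statements concern disjoint sets of patches.

For (b), the first moment follows from (a). Put $d=|j-k|+1$. In the continuous case, factor out the amplitude of the smallest interval containing $I_j$ and $I_k$. The three resulting ratios use disjoint sets of patches. Since $\zeta(2)\ge\zeta_1$,

$$\mathbb EX_jX_k=(d/N)^{\zeta(2)}d^{-2\zeta_1}\le(dN)^{-\zeta_1}.$$

In the discrete case, the steps of layer $i$ have length at most $2b^{-i}$. So the number $c$ of factors shared by $X_j$ and $X_k$ satisfies $b^c\le2N/d$. Since $\mathbb Em^2\le\mathbb Em$,

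$$\mathbb EX_jX_k\le N^{-2\zeta_1}b^{c\zeta_1}\le2(dN)^{-\zeta_1}.$$

Each value of $d$ occurs for at most $2N$ pairs, and summing gives (b).

For (c), note that $\omega_{I_j}$ involves only the patches with an endpoint in $I_j$, or only the fine steps that meet $I_j$. The randomness thus splits into finitely many independent classes, each entering at most two of the $g_j$. In the orthogonal Hoeffding decomposition, each nonconstant component therefore occurs in at most two of the $g_j$. The inequality $\|f+g\|^2\le2\|f\|^2+2\|g\|^2$ gives (c). This is the usual variance-drop argument [20]. QED.

### A.2. Gaussian pieces

In this section all families are centred and jointly Gaussian, and we regard their members as vectors of a Hilbert space.

A *piece of variance $v$* on $J=[z,z']$ consists of variables $U(x)$, $x\in J$, and two standard Brownian motions $L,R$ on $[0,v]$, such that

$$\operatorname{Var}U(x)=v,\qquad U(z)=L(v),\qquad U(z')=R(v).$$

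Only its law matters. The piece is *decoupled* if $L$ and $R$ are independent. Multiplying it by $a>0$ means replacing it by $aU$, $aL(t/a^2)$, $aR(t/a^2)$. We use two operations, both of which commute with this multiplication.

*Inflation to variance $v'\ge v$.* Continue $L$ and $R$ over $[v,v']$ by two Brownian paths that are independent of the piece, have the same total increment $O$, and are conditionally independent given $O$. Replace $U$ by $U+O$.

*Joining.* Take pieces of variances $v_i\le v$ on consecutive intervals $J_i=[z_{i-1},z_i]$, $1\le i\le B$, and inflate each to variance $v$. A *chain* is a Gaussian family of Brownian motions $\beta_0,\dots,\beta_B$ such that:

- $(\beta_{i-1},\beta_i)$ has the law of the pair $(L,R)$ of the $i$th inflated piece;
- every three consecutive $\beta$'s form a Markov chain.

The fully Markov chain is one example. Given a chain, generate $U$ on each $J_i$ from its conditional law given $(L,R)=(\beta_{i-1},\beta_i)$, independently for different $i$. The result is a piece of variance $v$ on the union, with $L=\beta_0$ and $R=\beta_B$.

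**Lemma 2.** *Let two pieces lie on adjacent intervals $E^-,E^+$. Suppose that they become parts of one piece through any sequence of inflations and joinings. Then the law of the increments of $U$ on $E^-\cup E^+$ depends only on the two original pieces. If both pieces are multiplied by $a$, so are these increments.*

Neither operation changes the law of the increments within a piece. Let $z$ be the common endpoint. For $x\in E^-$ and $y\in E^+$, define $\rho_x,\lambda_y\in L^2(0,\infty)$ in the respective pieces by

$$\operatorname{Cov}\big(U(x)-U(z),R(t)\big)=\int_0^t\rho_x,\qquad \operatorname{Cov}\big(U(y)-U(z),L(t)\big)=\int_0^t\lambda_y ,$$

and set them equal to zero beyond the variance of the piece.

Inflation leaves these functions unchanged. So does joining $E^-$ to pieces on its left, or $E^+$ to pieces on its right. When the two sides are finally joined at $z$, the condition on triples makes them conditionally independent given their common Brownian motion. Hence

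$$\operatorname{Cov}\big(U(x)-U(z),\,U(y)-U(z)\big)=\int_0^\infty\rho_x\lambda_y\,dt .$$

The right side is determined by the original pieces and scales by $a^2$. QED.

Call the junction $z_i$ *active* if pieces $i$ and $i+1$ are both decoupled before inflation. Put

$$\theta_i=\sqrt{|v_i-v_{i+1}|/v}.$$

**Lemma 3.** *Let $i_1<\dots<i_n$ index active junctions, with $i_{k+1}-i_k\ge3$.*

*(a) For the fully Markov chain, with $x$ to the left of $J_{i_1}$ and $y$ to the right of $J_{i_n+1}$,*

$$|\operatorname{Cov}(U(x),U(y))|\le v\prod_k\big(1-\theta_{i_k}^2\big)^{1/2}.$$

*(b) If $\sum_k\theta_{i_k}\ge\pi/2$, there is a chain for which the joined piece is decoupled.*

Let $\mathcal H_i$ be the closed span of $\beta_i$. Suppose that piece $i$ is decoupled. If $v_i=v$, then $\mathcal H_{i-1}\perp\mathcal H_i$. If this happens next to one of the listed junctions, the fully Markov chain proves both assertions. We may therefore assume $v_i<v$ for those pieces.

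Let $e_i$ be the unit vector along

$$\beta_{i-1}(v)-\beta_{i-1}(v_i)=\beta_i(v)-\beta_i(v_i).$$

By the definition of inflation,

$$e_i\in\mathcal H_{i-1}\cap\mathcal H_i,\qquad \mathcal H_i\ominus e_i\ \perp\ \mathcal H_{i-1}. \tag{A.2}$$

At an active junction, both $e_i$ and $e_{i+1}$ are normalized increments of $\beta_i$. Their angle $\alpha_i\in[0,\pi/2)$ satisfies

$$\sin^2\alpha_i=\frac{|v_i-v_{i+1}|}{v-\min(v_i,v_{i+1})}\ge\theta_i^2 . \tag{A.3}$$

In the fully Markov chain, covariances are obtained by projecting successively from each $\mathcal H_j$ to the next. By (A.2), the composition $\mathcal H_{i-1}\to\mathcal H_i\to\mathcal H_{i+1}$ has norm $\cos\alpha_i$. This proves (a).

For (b), discard the junctions with $\theta_i=0$. At the others write

$$e_{i+1}=e_i\cos\alpha_i+t_i\sin\alpha_i,$$

where $t_i$ is a unit vector of $\mathcal H_i\ominus e_i$.

Build the chain from left to right. Each $\beta_i$ is its prescribed regression on $\beta_{i-1}$ plus an innovation. We obtain a chain as long as the innovation is placed isometrically in a space orthogonal to $\mathcal H_{i-2}+\mathcal H_{i-1}$. For a decoupled piece, the innovation spans $\mathcal H_i\ominus e_i$. We take all innovations *fresh*, meaning orthogonal to everything built so far, except for the single vectors $t_{i_2},\dots,t_{i_n}$.

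Put $w=e_{i_1}$, and define $\varphi_k\in[0,\pi/2]$ by $\cos\varphi_k=|\langle w,e_{i_k+1}\rangle|$. Then $\varphi_1=\alpha_{i_1}>0$. We show how to obtain

$$\varphi_{k+1}\ge\min\big(\pi/2,\ \varphi_k+\alpha_{i_{k+1}}\big). \tag{A.4}$$

Let $f$ be the unit vector along the component of $w$ orthogonal to $e_{i_k+1}$, so that $\langle w,f\rangle=\sin\varphi_k$. Write $i=i_{k+1}$. By (A.2), the spaces $\mathcal H_j$ with $i_k<j<i$ lie in the span of $e_{i_k+1}$ and of fresh vectors. This has two consequences. First, $|\langle w,e_i\rangle|\le\cos\varphi_k$. Second, $f$ is orthogonal to $\mathcal H_{i-2}+\mathcal H_{i-1}$, because $i-2>i_k$.

We may therefore take $t_i=sf+\sqrt{1-s^2}\,f'$, with $f'$ a fresh unit vector and any $s\in[-1,1]$. This gives

$$\langle w,e_{i+1}\rangle=\langle w,e_i\rangle\cos\alpha_i+s\sin\varphi_k\sin\alpha_i .$$

Choose $s$ to minimize the absolute value. The minimum is at most $\max(0,\cos(\varphi_k+\alpha_i))$, which proves (A.4).

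By (A.3) and the hypothesis, $\varphi_n=\pi/2$. The space $\mathcal H_B$ lies in the span of $e_{i_n+1}$ and of fresh vectors, so it is orthogonal to $w$. Moreover, every $\mathcal H_j$ with $j\ge i_1$ lies in the span of $w$ and of fresh vectors introduced from step $i_1$ on. Hence $\mathcal H_B$ lies in the span of those fresh vectors alone, and is orthogonal to $\mathcal H_0$. QED.

The rule just given is explicit and measurable. It commutes with multiplying all the pieces by $a$ and $v$ by $a^2$.

### A.3. The recursion

Let $q=4$ in the continuous case and $q=b^2$ in the discrete case. Let $B=MNq$, where the integers $M$ and $N$ are chosen in Lemma 4 and are powers of $b$ in the discrete case.

Start from an admissible interval and cut it repeatedly into $B$ equal parts, down to some finite depth. The intervals obtained are *cells*. We view the $B$ children of a cell as $M$ consecutive *blocks*, each made of $N$ consecutive *groups* of $q$ children.

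Give each cell an independent fair coin $\tau(J)\in\{0,1\}$, and put

$$v(J)=4^{-H\tau(J)}A(J)^2 .$$

The coins serve only to make neighbouring variances differ when the cascade is deterministic. By Lemma 1(a), $v(J')\le v(J)\le1$ for every child $J'$ of $J$.

We give each cell $J$ a piece of variance $v(J)$, working upward.

- A bottom cell $[z,z']$ is declared *good*. Its piece has independent $L$ and $R$, with $U=L(v(J))$ on $[z,z')$.
- For any other cell, select in each group the junction between the first two children, provided that both are good. If the selected $\theta_i$ sum to at least $\pi/2$, declare the cell good and join its children by Lemma 3(b). Otherwise use the fully Markov chain.

Good cells carry decoupled pieces. Whether $J$ is good depends only on $\omega_J$, on the coins of $J$ and its descendants, and on the depth.

For an admissible interval $I$ cut into $q$ equal cells, with first two cells $J',J''$, let

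$$\mathcal A_I=\big\{J'\text{ and }J''\text{ are good, and }|v(J')-v(J'')|\ge\eta^2A(I)^2\big\}.$$

**Lemma 4.** *There are $\eta,\kappa>0$ and $M,N$ such that $\mathbb P(\mathcal A_I)\ge2\kappa$ at every depth.*

The variances $v(J')$ and $v(J'')$ differ with positive probability. If $H>0$, the coins ensure this. If $H=0$, their logarithms differ by the difference of two independent nonconstant variables. So we can fix $\eta$ and $\kappa$, independently of $M$ and $N$, such that the inequality in $\mathcal A_I$ has probability at least $4\kappa$.

It now suffices to show that every cell is good with probability at least $1-\kappa$. This holds at the bottom. Assume it for the children of a cell $J$, so that $\mathbb P(\mathcal A_I)\ge2\kappa$ for each of its groups.

For a block $I_0$ with groups $I_1,\dots,I_N$, put

$$T=\sum_j\frac{A(I_j)}{A(I_0)}\,\mathbf 1_{\mathcal A_{I_j}} .$$

Lemma 1(a,b) gives $\mathbb ET\ge2\kappa N^{1-\zeta_1}$ and $\mathbb ET^2\le C_1N^{2-2\zeta_1}$. Call the block *successful* if $T\ge\kappa N^{1-\zeta_1}$. By the Paley–Zygmund inequality, this has probability at least $\kappa^2/C_1$.

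Success depends only on $\omega_{I_0}$ and the coins within $I_0$. By Lemma 1(c) and Chebyshev's inequality, the probability that no block succeeds is at most $2C_1/(M\kappa^2)$. We now make three choices, in order.

1. Choose $M$ so that this bound is at most $\kappa/2$.
2. Choose $a>0$ so that, with probability at least $1-\kappa/2$, all $M$ blocks satisfy $A(I_0)\ge aA(J)$. This choice does not involve $N$.
3. Choose $N$ so that $a\eta\kappa N^{1-\zeta_1}\ge\pi/2$. This is possible because $\zeta_1<1$.

Since $v(J)\le A(J)^2$, the selected $\theta_i$ then sum to at least $\pi/2$ with probability at least $1-\kappa$. None of the choices depends on the depth. QED.

### A.4. The homogeneous field

We now derive the existence statements.

*A field with a cutoff.* Tile the line by top cells of length $B^{-\sigma}/q$. In the continuous case, $\sigma$ is uniform on $[0,1)$ and the tiling is uniformly translated. In the discrete case, write $B=b^g$, take $\sigma$ uniform on $\{0,1/g,\dots,(g-1)/g\}$, and use admissible intervals. Let one more fair coin decide which direction of the line is called left.

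For small $\epsilon>0$, run the recursion with bottom cells of length in $[\epsilon,B\epsilon)$. Inflate all the top pieces to variance 1, and join them by the doubly infinite fully Markov chain.

Average the covariance of the resulting Gaussian field over the tiling and all the coins, keeping the environment fixed. Call the average $K_\epsilon(x,y)$. It is a positive semidefinite kernel with $K_\epsilon(x,x)=1$. It is a function of the environment that commutes with translations and reflections.

*Decay of correlations.* Given the tiling, arrange the top cells in groups of $q$. Each group is an admissible interval $I$ of length between $1/B$ and 1. The event $\mathcal A_I$ is independent of $A(I)$. By Lemma 4, each group therefore contains an active junction with $\theta\ge c$ with probability at least $c$, for some $c>0$ independent of $\epsilon$. These events are independent for groups at mutual distances greater than 1. Lemma 3(a) gives

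$$\mathbb E|K_\epsilon(x,y)|\le Ce^{-c'|x-y|}, \tag{A.5}$$

uniformly in $\epsilon$.

*Exact factorization.* Let $r\le r_0=1/(qB)$, with $r$ a power of $1/b$ in the discrete case, and let $\epsilon\le r$. There is exactly one level whose cells have length in $[r,Br)$. Let $E^-$ be the cell of that level containing 0, and let $E^+$ be the next one in the positive direction. Their union contains $[0,r]$. After rescaling by $1/r$, their length and position have a law that does not depend on $r$.

We define a factor $D_r$ and a remainder $\omega_r$.

- In the continuous case, put $I_r=[-Br,2Br]$, which is admissible and contains $E^-\cup E^+$. Set $D_r=A(I_r)$ and $\omega_r=\omega_{I_r}$.
- In the discrete case, write $Br=b^{-n}$. Let $Q^-$ be the admissible interval of this length containing 0, and let $Q^+$ be the next one. Exactly one of the layers $0,\dots,n$ has a breakpoint between them. Let $D_r$ be the product of the other $n$ layers. Let $\omega_r$ consist of the two values of the exceptional layer, the rescaled finer layers on $Q^-\cup Q^+$, and the relative position of 0 in $Q^-$.

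In both cases $D_r$ and $\omega_r$ are independent, the law of $\omega_r$ does not depend on $r$, and $D_r\overset{d}{=}W_{r/r_0}D_{r_0}$ with independent factors.

The amplitude of every cell inside $E^-\cup E^+$ is $D_r$ times a function of $\omega_r$ and of the rescaled cell. Apply Lemma 2, and then average over the tiling and the coins. For $x,y\in[0,1]$ we obtain

$$2-2K_\epsilon(rx,ry)=D_r^2\,\Phi_{\epsilon/r}(x,y;\omega_r). \tag{A.6}$$

The function $\Phi_{\epsilon/r}$ depends on $\epsilon$ and $r$ only through their ratio. It lies in $[0,16]$, because $v(E^\pm)\le D_r^2$.

*Removal of the cutoff.* Fix a free ultrafilter on the positive integers $T$. For each $x,y$, take along it the weak $L^2$ limits

$$K(x,y)=\lim\frac1T\int_T^{2T}K_{e^{-s}}(x,y)\,ds,\qquad \Phi(x,y;\cdot)=\lim\frac1T\int_T^{2T}\Phi_{e^{-s}}(x,y;\cdot)\,ds .$$

They exist because the integrands are uniformly bounded. Averaging and weak limits preserve the unit diagonal, almost sure positive semidefiniteness on each finite set, the symmetries, and (A.5).

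The map $\Phi\mapsto D_r^2\Phi(\omega_r)$ is bounded and linear between the $L^2$ spaces, so it is weakly continuous. Shifting $s$ by $\ln r$ changes the averages by $O(1/T)$. Hence (A.6) becomes

$$2-2K(rx,ry)=D_r^2\,\Phi(x,y;\omega_r), \tag{A.7}$$

with the same function $\Phi$ for every allowed $r$.

*Conclusion.* Let $u$ be centred Gaussian with covariance $K$, conditionally on the environment. Its finite-dimensional laws are given by

$$\mathbb E\exp\Big(i\sum_jt_ju(x_j)\Big)=\mathbb E\exp\Big(-\frac12\sum_{j,k}t_jt_kK(x_j,x_k)\Big). \tag{A.8}$$

The field is stationary and has the stated symmetries. Its one-point law is standard Gaussian, because $K(x,x)=1$. It is continuous in probability, because $\mathbb E(\delta_hu)^2\le16\,\mathbb ED_r^2$ for $0\le h\le r$, and this bound tends to 0 with $r$.

By (A.7), the process $(u(rx)-u(0))_{0\le x\le1}$ has the law of $D_r$ times an independent process whose law does not depend on $r$. Taking $r_0$ as the new unit of length gives (5). The field is nontrivial, since otherwise it would be periodic, contradicting (A.5).

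Finally, apply (A.8) to two finite sets of points, one of them translated by $h$. By (A.5), the cross terms in the exponent can be dropped with an error that tends to 0 as $h\to\infty$. What remains is the expectation of one bounded function of the environment times a translate of another. Hence $u$ is mixing when the environment is mixing, and ergodic when the environment is ergodic. This completes the proofs of Theorems 1 and 2. QED.
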